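# Flat Priors, Constraints and Gibbs Sampling: One Redundant Parameter Can Square the Decorrelation Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An over-parameterized generalized linear model can be fitted by Gibbs sampling after its $k$ redundant coefficients are either set to zero or given a flat prior. Gelfand and Sahu showed that the flat prior produces exact draws for certain Gaussian designs, and suggested that it often converges faster elsewhere. We determine, up to an absolute constant, how badly this can fail for single-site sweeps in a fixed order. Suppose that the linear predictor has a proper posterior and that the constrained sampler needs $t$ sweeps to reduce its maximal correlation to $1/2$. Then the flat-prior sampler needs at most $4kt^2$ sweeps, whatever the likelihood and dimension. For every $k$ and arbitrarily large $t$, Gaussian linear models of rank $O(t)$ attain this order. The squaring also occurs in familiar Gaussian models. In a balanced two-level factorial with an even number $m$ of factors, one redundant coefficient can raise the rate of convergence from $1/2$ to at least $1-18/m^2$. In an additive ANOVA model with $m$ two-level factors and suitable cell counts, corner constraints need $O(m)$ sweeps while the flat prior needs at least order $m^2$.

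KEY WORDS AND PHRASES: Blocking; Embedded posterior; Extra updates; Maximal correlation; Non-full rank models.

## 1 Introduction

When a design matrix lacks full column rank, the user of a Gibbs sampler has a choice. The redundant coefficients can be set to zero, or they can be left in the model under a flat prior. The second option makes the posterior improper, but the linear predictor retains the same proper *embedded* posterior. For inference about estimable functions, the choice affects only convergence.

Gelfand and Sahu (1999, Theorem 3) proved that, for a class of Gaussian designs, one sweep under the flat prior gives an exact draw from the embedded posterior. From simulations they suggested that convergence often improves as the prior moves from a constraint towards flatness. Related work points the same way. For two-block data augmentation, a working parameter with a Haar prior never does harm (Liu and Wu, 1999; Meng and van Dyk, 1999; Hobert and Marchev, 2008). Zanella and Roberts (2021) compute the effect of identifiability constraints in balanced crossed models.

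We ask how far this principle extends to arbitrary designs. Let $t_C$ and $t_F$ be the numbers of sweeps that the constrained and flat samplers need to reduce their maximal correlation to $1/2$. With $k$ redundant coefficients and a proper embedded posterior, we prove that

$$t_F\le 4k\,t_C^2 .$$

Gaussian examples show that only the constant can be improved. In particular, the smallest possible over-parameterization, $k=1$, can square the number of sweeps. One of our examples makes the classical comparison, between corner constraints and a flat prior on all effects of an additive ANOVA model.

The intuition is as follows. A sweep in a fixed order is not reversible. It can carry an error steadily across the parameter space to a place where it is removed, moving it a distance of order $1/t$ per sweep. An extra update can undo this movement while shrinking the error by only order $1/t^2$.

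Section 2 proves the upper bound, and Section 3 collects tools for Gaussian models. Section 4 treats the two factorial models. Section 5 shows that the bound is attained for every $k$, with consequences for blocking and for vague proper priors. Section 6 summarizes.

## 2 Flat Priors as Extra Updates

Let $X$ be an $n\times p$ design matrix with nonzero columns $x_1,\dots,x_p$. Its column space $V$ has dimension $r$, and $k=p-r\ge1$. Any dispersion parameter is known. We assume that the likelihood and the prior depend on $\beta$ only through $\eta=X\beta$, and that their product is integrable over $V$. The normalized product is the embedded posterior $\nu$.

The *flat sampler* updates $\beta_1,\dots,\beta_p$ in turn. For the *constrained sampler*, we select $r$ linearly independent columns, fix the other $k$ coefficients at zero, and update the rest in the same order.

In either sampler, an update of $\beta_j$ redraws $\eta$ from $\nu$ conditioned on the line $\eta+\mathbb Rx_j$. Thus $\eta$ is a Markov chain with stationary law $\nu$. On $L^2_0(\nu)$, the square integrable functions of mean zero, this update acts as a conditional expectation and hence as an orthogonal projection $E_j$. The flat sweep is $P_F=E_1\cdots E_p$. The constrained sweep $P_C$ is the same product with $k$ factors omitted.

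For a sweep $P$, the norm $\|P^N\|$ is the maximal correlation between values of $\eta$ that are $N$ sweeps apart in stationarity. Define the *decorrelation time* and the *rate of convergence* by

$$t=\min\{N\ge1:\|P^N\|\le1/2\},\qquad \rho=\lim_{N\to\infty}\|P^N\|^{1/N},$$

with subscripts $F$ and $C$ for the two samplers. Since $\rho^t\le1/2$,

$$t\ge \frac1{2(1-\rho)}. \tag{1}$$

Also, every square integrable function has integrated autocorrelation time at most $2\sum_{N\ge0}\|P^N\|\le4t$.

The upper bound rests on a general fact about projections.

**Lemma 1** *Let $A=E_l\cdots E_1$ be a product of orthogonal projections on a Hilbert space, and let $A'$ be the product with $q$ of the factors omitted. Then $1-\|A\|^2\ge(1-\|A'\|^2)/(q+1)$.*

**Proof:** Take a unit vector $g_0$, and put $g_i=E_ig_{i-1}$ and $a_i=g_{i-1}-g_i$. By Pythagoras' theorem, $\sum_i\|a_i\|^2=1-\|Ag_0\|^2$.

Given a vector $h$ and $0\le i\le l$, apply to $h$ in turn the retained projections of index greater than $i$. Let $\Lambda_ih$ list the vectors subtracted at these steps, with zeros at the earlier retained indices. Then $\Lambda_i$ is linear, $\|\Lambda_ih\|\le\|h\|$, and $\|\Lambda_0g_0\|^2=1-\|A'g_0\|^2$.

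The sequence $g_i$ is produced by applying the retained projections and subtracting $a_i$ at each omitted index. By linearity,

$$(a_j)_{j\text{ retained}}=\Lambda_0g_0-\sum_{i\text{ omitted}}\Lambda_ia_i .$$

The triangle and Cauchy–Schwarz inequalities give

$$\|\Lambda_0g_0\|\le\Big(\sum_{j\text{ retained}}\|a_j\|^2\Big)^{1/2}+\sum_{i\text{ omitted}}\|a_i\|\le\Big\{(q+1)\sum_i\|a_i\|^2\Big\}^{1/2}.$$

Square both sides and take the infimum over $g_0$. □

**Theorem 1** *Suppose that the embedded posterior is proper. For any ordering of the columns, any constraints as above and any $N\ge1$,*

$$1-\|P_F^N\|^2\ge\frac{1-\|P_C^N\|^2}{kN+1}. \tag{2}$$

*If $t_C<\infty$, then $t_F\le2t_C(kt_C+1)\le4kt_C^2$ and $1-\rho_F\ge3/(16kt_C^2)$.*

**Proof:** Lemma 1 with $q=kN$ gives (2). At $N=t_C$ we obtain

$$\|P_F^{t_C}\|^2\le1-\frac3{4(kt_C+1)}.$$

The right side raised to the power $2(kt_C+1)$ is at most $e^{-3/2}<1/4$, which bounds $t_F$. The left side is at least $\rho_F^{2t_C}\ge1-2t_C(1-\rho_F)$, which bounds $\rho_F$. □

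The usual reversible samplers do not exhibit squaring. A forward sweep followed by a backward sweep has rate $\|P\|^2$, so by (2) with $N=1$ its spectral gap falls by at most a factor $k+1$. For the uniform random scan, the gap multiplied by the number of coordinates is $\inf_{\|g\|=1}\sum_j\|g-E_jg\|^2$, which extra terms cannot decrease.

We close this section with earlier work on extra updates. Peres and Winkler (2013) proved that they cannot delay mixing in monotone spin systems started from an extreme state. Holroyd (2011) gave counterexamples for other systems. Mak and Hobert (2026) showed that blocked and collapsed Gibbs samplers inherit a spectral gap from the full sampler. The Pythagorean identity in Lemma 1 is also the basic tool in comparisons of scans (Gaitonde and Mossel, 2024; Chlebicka, Łatuszyński and Miasojedow, 2025; see also Kwon, 2026). Those comparisons lose powers of the total number of coordinates, whereas Theorem 1 involves only the redundant ones. We know of no earlier sharp bound on the cost of releasing constraints.

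## 3 Gaussian Models

From now on $y\sim N(X\beta,I)$ and the prior for $\eta$ is flat. We write $c$ and $C$ for positive absolute constants whose values may change, and all $O(\cdot)$ terms have absolute constants.

Let $z$ be $\eta$ minus its posterior mean, so that $z$ is standard normal on $V$. An update of $\beta_j$ projects $z$ onto $x_j^\perp$ and adds independent noise. A sweep therefore has the form $z\mapsto Bz+\text{noise}$, where $B$ is the product of these projections.

The maximal correlation of jointly normal vectors is their largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence $\|P^N\|=\|B^N\|$, and $\rho$ is the spectral radius of $B$, as in Roberts and Sahu (1997). A rate near one inflates Monte Carlo variances as well. If $h^TB=\lambda h^T$ with $|\lambda|=\rho$, then $|h^Tz|^2$ has autocorrelations $\rho^{2N}$.

We allow $z$ to be complex, and call $|z|^2-|Bz|^2$ the *loss* of $z$. It is the sum of the squared lengths of the steps in the sweep. For a sweep of $l$ steps and $|\lambda|=1$, it follows that

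$$|z-Bz|^2\le l\cdot\text{loss},\qquad \text{loss}\le2|z|\,|Bz-\lambda z|. \tag{3}$$

Part (a) of the next lemma is a discrete form of the Gearhart–Prüss argument; compare Wei (2021).

**Lemma 2** *(a) If $|Bz-\lambda z|\ge|z|/M$ for all complex $z$ and all $|\lambda|=1$, then $t\le12M$. (b) If $B$ acts in dimension $r$ and $\rho<1$, this hypothesis holds with $M=2r/(1-\rho)$.*

**Proof:** (a) Put $\chi_s=\max\{0,\min(s,2N-s)\}$ and $g_s=\chi_sB^sz$ for $s\ge0$. Then $g_{s+1}-Bg_s=(\chi_{s+1}-\chi_s)B^{s+1}z$. Parseval's identity and the monotonicity of $|B^sz|$ give

$$\tfrac23N^3|B^{2N}z|^2\le\sum_s|g_s|^2\le M^2\sum_s|g_{s+1}-Bg_s|^2\le2NM^2|z|^2 .$$

Take $N=\lceil4M\rceil$. Then $t\le8M+2\le12M$, because $M\ge1/2$.

(b) Davies and Simon (2006) prove that, for an $r\times r$ matrix $B$ and any $\lambda$ outside its spectrum with $|\lambda|\ge\|B\|$,

$$\|(\lambda I-B)^{-1}\|\le\frac{\cot(\pi/4r)}{\operatorname{dist}(\lambda,\operatorname{spec}B)}.$$

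Now use $\cot(\pi/4r)\le2r$. □

Lemma 2 and Theorem 1 together compare the two rates in any Gaussian linear model:

$$1-\rho_F\ge\frac{c\,(1-\rho_C)^2}{k\,r^2}. \tag{4}$$

## 4 Slow Convergence in Factorial Models

### 4.1 One Redundant Parameter

Let $m$ be even, and let $x_1,\dots,x_m\in\{0,1\}^n$ be the factors of an orthogonal two-level design. That is, each pair of factors takes its four combinations equally often. Consider

$$\eta=\mu\mathbf 1+\sum_{j=1}^m(\alpha_j+\gamma s_j)x_j,\qquad s_j=\begin{cases}1,&j\le m/2,\\-1,&j>m/2.\end{cases} \tag{5}$$

Each factor has its own effect, and $\gamma$ contrasts the first half of the factors with the second. The rank is $m+1$ and $k=1$.

**Theorem 2** *In the Gaussian model (5), update in the order $\mu,\alpha_1,\dots,\alpha_m,\gamma$, and let the constraint be $\gamma=0$. Then*

$$\rho_C=\tfrac12,\quad t_C\le m+1,\qquad\text{while}\qquad \rho_F\ge1-\frac{18}{m^2},\quad t_F>\frac{m^2}{26}.$$

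For $k=1$, this attains the order in Theorem 1. It also shows that the factor $r^2$ in (4) is necessary.

**Proof:** The vectors $u=\mathbf 1/\sqrt n$ and $e_j=(\mathbf 1-2x_j)/\sqrt n$ are orthonormal, and $x_j\propto u-e_j$. Write $z=au+\sum\xi_je_j$. The projection for $\mu$ sets $a=0$. The projection for $\alpha_j$ replaces both $a$ and $\xi_j$ by their average.

The constrained sweep therefore ignores the initial $a$ and maps $\xi$ to $T\xi$, where

$$T=(2I-S)^{-1},\qquad (S\xi)_1=0,\quad (S\xi)_j=\xi_{j-1}\ \ (j\geq 2).$$

This matrix is triangular with diagonal $1/2$, so $\rho_C=1/2$. Moreover $T^m=\sum_{d<m}\Pr(Y=d)S^d$, where $Y$ counts the tails before the $m$th head in fair tosses. Hence $\|T^m\|\le\Pr(Y<m)=1/2$. The output of one further sweep has norm at most $|T^m\xi|$, so $t_C\le m+1$.

Since $\sum s_j=0$, the column for $\gamma$ is proportional to $\sum s_je_j$. The flat sweep thus maps $\xi$ to $(I-ss^T/m)T\xi$. Suppose that $q>1$ is a zero of

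$$\Phi(q)=s^T(I-qS)^{-1}s+\frac m{2q-1}.$$

Put $\lambda=q/(2q-1)$, $\xi'=(I-qS)^{-1}s$ and $\xi=(2I-S)\xi'\ne0$. Then $T\xi=\xi'$ and

$$\lambda\xi=\xi'+\frac s{2q-1}=(I-ss^T/m)\xi'.$$

So $\lambda$ is an eigenvalue of the flat sweep.

It remains to locate a zero. We have $s^T(I-qS)^{-1}s=\sum_{d<m}\kappa_dq^d$, where $\kappa_d=\sum_is_is_{i+d}$. Explicitly, $\kappa_d=m-3d$ for $d\le m/2$ and $\kappa_d=d-m$ for $d\ge m/2$. Also

$$\sum_d\kappa_d=\frac m2,\qquad \sum_dd\,\kappa_d=-\sum_l\Big(\sum_{i\le l}s_i\Big)^2\le-\frac{m^3}{12}.$$

The $\kappa_d$ change sign once, from positive to negative, and $\sum_{d>0}\kappa_d=-m/2$. Every tail sum $\sum_{d>l}\kappa_d$ with $l\ge0$ is therefore nonpositive. For $q\ge1$,

$$\sum_d\kappa_dq^d=\frac m2+(q-1)\sum_{l\ge0}q^l\sum_{d>l}\kappa_d\le\frac m2-(q-1)\frac{m^3}{12}.$$

Thus $\Phi(1)=3m/2$ and $\Phi(1+18/m^2)\le0$, so there is a zero with $0<q-1\le18/m^2$. For this zero, $1-\lambda\le\log(1/\lambda)\le q-1$. The bounds on $\rho_F$ and $t_F$ follow, the latter from $\lambda^{t_F}\le1/2$. □

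The averaging recursion in this proof also describes the discrete pyramid used to compare scans by He *et al.* (2016) and Kwon (2026).

### 4.2 Additive ANOVA Models

We next release all the constraints of a main effects model at once. There are $m$ factors with levels 0 and 1, and cell $(i_1,\dots,i_m)$ has mean

$$\mu+\alpha_{1,i_1}+\dots+\alpha_{m,i_m}. \tag{6}$$

The sweep visits $\mu$ and then the effects, factor by factor. The corner constraints are $\alpha_{j,0}=0$ for all $j$. With equal cell counts, the flat sampler is exact after one sweep. With unequal counts, it can be far slower than the constrained one.

**Theorem 3** *For every $m$ there are positive cell counts for which the Gaussian model (6) has $t_C\le Cm$ under the corner constraints, while $1-\rho_F\le C/m^2$ and $t_F\ge cm^2$ under the flat prior.*

The proof, and that of Section 5, use columns of the form $e_j+\ell_j$. Here $u,v,e_1,\dots,e_m$ are orthonormal and $\ell_j$ is a unit vector in the plane of $u$ and $v$. Suppose that, just before update $j$, the state has component $w_{j-1}$ in that plane and coordinate $\xi_j$ along $e_j$. The projection changes these to $w_j$ and $\xi_j'$, where

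$$d_j=\tfrac12(\xi_j+\ell_j^Tw_{j-1}),\qquad w_j=w_{j-1}-d_j\ell_j,\qquad \xi_j'=\xi_j-d_j=-\ell_j^Tw_j. \tag{7}$$

The squared length of this step is $2|d_j|^2$.

**Proof:** *The design.* Put $\phi_j=j\pi/(4m)$ and $g_j=\sin\phi_j$. Let $W=\pm1$ with equal probabilities. Given $W$, let the factors $x_j$ be independent, with

$$\Pr(x_j=1\mid W)=\tfrac12\cos\phi_j\,(\cos\phi_j+W\sin\phi_j).$$

Every cell has positive probability. We use these probabilities as cell proportions. The norms $\|B^N\|$ and the eigenvalues of $B$ are continuous in the proportions, so at the end we can pass to nearby rational ones, at worst doubling the constants.

Regard the columns as random variables, with inner product given by expectation, and put $u=1$ and $v=W$. Both $E(x_j\mid W)$ and $x_j-E(x_j\mid W)$ have norm $\frac12\cos\phi_j$. Hence

$$x_j\propto e_j+\ell_j,\qquad \ell_j=u\cos\phi_j+v\sin\phi_j,$$

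with $u,v,e_1,\dots,e_m$ orthonormal. Within their span, $V$ is the orthogonal complement of $v-\sum g_je_j$. Put $G=1+\sum g_j^2$, so that $m/12\le G\le m+1$.

*The flat sampler.* The two columns of factor $j$ are orthogonal, and their span is that of $u$ and $e_j+g_jv$. On $u^\perp$, the flat sweep is thus the sweep for the columns $e_j+g_jv$.

Suppose that $\zeta$ satisfies $0<|\zeta|<1$ and $\prod_j(1+g_j^2\zeta)=1-\zeta$. Put

$$\lambda=\frac1{1-\zeta},\qquad b_0=1,\qquad b_j=\frac{b_{j-1}}{1+g_j^2\zeta},\qquad \xi_j=-\frac{g_jb_j}\lambda.$$

Update $j$ sends the coordinates $(b_{j-1},\xi_j)$ along $(v,e_j)$ to $(b_j,\lambda\xi_j)$. Indeed, the new pair is orthogonal to $(g_j,1)$, and the difference of the pairs is $g_j\zeta b_j(g_j,1)$. Since $b_m=\lambda$, the vector $v+\sum\xi_je_j$ is an eigenvector with eigenvalue $\lambda$. It lies in $V$, because $\lambda\ne1$.

For $|\zeta|\le1/2$,

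$$\sum_j\log(1+g_j^2\zeta)-\log(1-\zeta)=G\zeta+O(m|\zeta|^2).$$

For large $m$, Rouché's theorem shows that the left side equals $2\pi i$ at some $\zeta$ within $C/m^2$ of $2\pi i/G$. Then $|1-\zeta|^2\le1+C/m^2$, so $1-\rho_F\le C/m^2$. Enlarging $C$ covers small $m$, and (1) gives the bound on $t_F$.

*The constrained sampler.* Its columns are $u,e_1+\ell_1,\dots,e_m+\ell_m$. Let $z=au+bv+\sum\xi_je_j$ be a complex unit vector in $V$, and let $|\lambda|=1$. Put $f=Bz-\lambda z$ and $|f|=\epsilon/m$. By Lemma 2(a), it suffices to derive a contradiction when $\epsilon$ is below a small absolute constant.

The first update removes $au$, so $w_0=bv$, and (3) gives $|a|^2\le2\epsilon/m$. Let $f_j=e_j^Tf$. Substituting $\xi_j'=\lambda\xi_j+f_j$ in (7) gives

$$w_j=D_j(w_{j-1}+\lambda^{-1}f_j\ell_j),\qquad D_j=I+(\sigma-1)\ell_j\ell_j^T,\qquad \sigma=\frac1{2-\lambda^{-1}}.$$

Since $|\sigma|\le1$, each $D_j$ is a contraction. With $\Theta_j=D_j\cdots D_1$, we obtain

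$$|w_j-b\Theta_jv|\le\sum_i|f_i|\le\epsilon/\sqrt m. \tag{8}$$

As $|\xi_j'|\le|w_j|$, it follows that $1\le|a|+|b|+|\xi|\le2\sqrt m\,|b|+O(\epsilon^{1/2})$. Hence $|b|\ge1/(4\sqrt m)$. The component of $f$ in the plane is $w_m-\lambda(au+bv)$, so (8) also yields

$$\Theta_mv=\lambda v+O(\epsilon^{1/2}). \tag{9}$$

We show that (9) forces $\sigma$ to be very close to one. Let $R$ rotate the plane through $\pi/(4m)$, so that $\ell_j=R^ju$. Put

$$\Gamma=\{I+(\sigma-1)uu^T\}R^{-1},\qquad Z=\Gamma-I,\qquad v'=R^{-m}v=(u+v)/\sqrt2.$$

Then $\Theta_m=R^m\Gamma^m$, and (9) says that $\Gamma^mv=\lambda v'+O(\epsilon^{1/2})$. Because $\Gamma^m$ is a contraction,

$$|v-(\Gamma^m)^*\Gamma^mv|^2\le1-|\Gamma^mv|^2=O(\epsilon^{1/2}).$$

Since $Z$ commutes with $\Gamma^m$,

$$v'^TZv'=(\Gamma^mv)^*\Gamma^mZv+O(\epsilon^{1/2}\|Z\|)=v^TZv+O(\epsilon^{1/4}\|Z\|).$$

For a real unit vector $h$ in the plane,

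$$h^T\Gamma h=\cos(\pi/4m)+(\sigma-1)(h^Tu)(h^T\ell_1).$$

The product $(h^Tu)(h^T\ell_1)$ is zero at $h=v$ and at least $1/2$ at $h=v'$. Also $\|Z\|\le|\sigma-1|+1/m$. Therefore $|\sigma-1|\le C\epsilon^{1/4}(|\sigma-1|+1/m)$, and so $m|\sigma-1|=O(\epsilon^{1/4})$.

It follows that $\|\Theta_j-I\|=O(\epsilon^{1/4})$ for all $j$. By (8) and the lower bound on $|b|$, we get $w_j=bv+O(\epsilon^{1/4}|b|)$. Finally, $Bz\in V$, so

$$0=v^Tw_m-\sum_jg_j\xi_j'=b\,\{G+O(\epsilon^{1/4}m)\}.$$

This contradicts $G\ge m/12$ when $\epsilon$ is small. □

The slowness of the flat sampler here is a variant of the known slowness of cyclic sweeps under exchangeable correlation (Sun and Ye, 2021). The new feature is that the corner constraints remove it.

## 5 Attaining the Upper Bound

### 5.1 Theoretical Results

We now show that the factors $k$ and $t_C^2$ in Theorem 1 can occur together.

**Theorem 4** *For all integers $k\ge1$ and $m\ge2$, there is a Gaussian linear model of rank $2m+4$ with $k$ redundant columns, together with an ordering and a choice of constraints, such that*

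$$\frac m5\le t_C\le Cm,\qquad \rho_F\ge1-\frac3{km^2},\qquad t_F\ge\frac{km^2}6 .$$

The constrained design consists of two groups of columns whose spans make an angle $1/m$. A sweep through either group imitates an over-relaxed update in the sense of Adler (1981), which makes the sampler fast despite the small angle. The redundant columns then carry a vector back and forth between the two orthogonal complements. Both parts use the classical device of turning a vector by many nearby projections (Aharonov and Vardi, 1980). We first build one group.

**Lemma 3** *There is a design of full rank $m+2$, with sweep matrix $A$, and a unit vector $s$, such that for all $|\lambda|=1$*

$$\|(\lambda I-A)^{-1}\|\le Cm,\qquad |(\lambda I-A)^{-1}s|\le C, \tag{10}$$

*and*

$$s^T(I-A)^{-1}s=\tfrac12+O(1/m),\qquad |(I-A^T)^{-1}s|\le C. \tag{11}$$

**Proof:** Take the columns $u,\ e_1+\ell_1,\dots,e_m+\ell_m,\ v$ in this order, now with

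$$\ell_j=u\cos(j\pi/2m)+v\sin(j\pi/2m).$$

Then $Au=0$, and the range of $A$ is orthogonal to $v$. On $v^\perp$ we have $w_0=0$, so (7) shows that $\xi\mapsto\xi'$ is triangular with diagonal $1/2$. Thus $A$ has spectral radius $1/2$, and Lemma 2(b) gives the first bound in (10).

Next apply the sweep to $v$. Here every $\xi_j$ is zero and $|w_j|\le1$. By (7), $\ell_j^Tw_j=d_j$, whence

$$|d_1|\le\frac\pi{4m},\qquad |d_{j+1}|\le\frac{|d_j|}2+\frac\pi{4m}.$$

So $|d_j|\le\pi/(2m)$ for all $j$. The last update has length $|d_m|$, since $\ell_m=v$. Consequently

$$1-|Av|^2=O(1/m),\qquad Av=a_0u+\xi^0,\qquad |\xi^0|=O(m^{-1/2}), \tag{12}$$

where $|a_0|\le1$ and $\xi^0$ is in the span of the $e_j$. Define $s=(v-Av)/|v-Av|$, noting that $1\le|v-Av|\le2$.

With $g=(\lambda I-A)^{-1}\xi^0$, we have

$$(\lambda I-A)^{-1}(v-Av)=v+\frac{1-\lambda}\lambda\Big(v+\frac{a_0u}\lambda+g\Big).$$

For the second bound in (10), it therefore suffices to bound $|1-\lambda||g|$. The first bound in (10) gives $|g|=O(m^{1/2})$. By (3), the loss of $g$ is at most $2|g||\xi^0|=O(1)$.

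The vector $g$ is orthogonal to $v$. Its $u$ coordinate is $O(1)$, since the first update removes it. Its component $g_e$ in the span of the $e_j$ changes during the sweep by the vector $-(d_j)$, which has norm $O(1)$. As $Ag=\lambda g-\xi^0$, this gives $|1-\lambda||g_e|=O(1)$, and (10) follows.

Finally, consider

$$H=(I-A)^{-1}+(I-A^T)^{-1}-I=(I-A^T)^{-1}(I-A^TA)(I-A)^{-1}.$$

This matrix is positive semidefinite with norm $O(m)$. By (12), $s^THs=O(1/m)$, which is the first part of (11). Also $|Hs|^2\le\|H\|\,s^THs=O(1)$. Together with (10), this gives the second part. □

**Proof of Theorem 4:** *The constrained design.* Put $\theta=1/m$. Let $V$ be the orthogonal sum of a plane and two copies of $s^\perp$. In the plane, take orthonormal vectors $s_1,n_1$ and put

$$s_2=s_1\cos\theta+n_1\sin\theta,\qquad n_2=n_1\cos\theta-s_1\sin\theta.$$

Let $J_i$ be the isometry from $\mathbb R^{m+2}$ into $V$ that sends $s$ to $s_i$ and $s^\perp$ to its $i$th copy. Then $J_i^Tn_i=0$ and $J_2^TJ_1=\cos\theta\,ss^T$.

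The constrained design consists of the images under $J_1$ of the columns in Lemma 3, followed by their images under $J_2$. These form a basis of $V$. The sweep is $B=A_2A_1$, where $A_i=I-J_i(I-A)J_i^T$.

For a complex unit vector $z$, define

$$p_1=J_1^Tz,\qquad p_2=J_2^TA_1z,\qquad (I-A)p_i=h_i+b_is\quad\text{with }s^Th_i=0.$$

Then

$$z-Bz=J_1h_1+J_2h_2+b_1s_1+b_2s_2,\qquad 1\le|p_1|+|p_2|+|n_1^Tz|. \tag{13}$$

*A bound at $\lambda=1$.* Let $\delta=|z-Bz|$. From (13),

$$|h_i|\le\delta,\qquad |b_i|\le\delta/\sin\theta\le2m\delta,\qquad |b_1\cos\theta+b_2|\le\delta.$$

Since $p_i=(I-A)^{-1}(h_i+b_is)$, (10) gives $|p_i|\le Cm\delta$ and (11) gives $s^Tp_i=b_i/2+O(\delta)$. Moreover,

$$s^Tp_2=s_2^TA_1z=(s^Tp_1-b_1)\cos\theta+n_1^Tz\,\sin\theta .$$

Hence $n_1^Tz\,\sin\theta=(b_1\cos\theta+b_2)/2+O(\delta)=O(\delta)$. The inequality in (13) now yields

$$|z-Bz|\ge c/m. \tag{14}$$

*A bound at every $|\lambda|=1$.* Put $f=Bz-\lambda z$ and $|f|=\epsilon/m$, and suppose that $\epsilon$ is small. By (3), the loss of $z$ is at most $2\epsilon/m$, and each group moves the state by $O(\epsilon^{1/2})$. Thus $|b_i|=O(\epsilon^{1/2})$.

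Applying $J_1^T$ and $J_2^T$ to $Bz=\lambda z+f$ gives

$$(\lambda I-A)p_1=-b_2\cos\theta\,s-J_1^Tf,\qquad (\lambda I-A)p_2=-\lambda b_1\cos\theta\,s-J_2^Tf .$$

By (10), $|p_i|=O(\epsilon^{1/2})$, and then (13) gives $|n_1^Tz|\ge1/2$. But

$$(1-\lambda)n_1^Tz-n_1^Tf=n_1^T(z-Bz)=b_2\sin\theta,$$

so $|1-\lambda|=O(\epsilon^{1/2}/m)$. Therefore $|z-Bz|=O(\epsilon^{1/2}/m)$, which contradicts (14) if $\epsilon$ is below a small absolute constant. Lemma 2(a) gives $t_C\le Cm$.

*The redundant columns.* Suppose first that $k\ge2$, and put $l=\lfloor k/2\rfloor$. After the first group, insert $l$ columns lying in the plane, chosen so that their perpendicular lines in the plane advance from $n_1$ to $n_2$ in steps of $\theta/l$. After the second group, insert $k-l$ columns that return from $n_2$ to $n_1$ in the same way.

Group $i$ fixes $n_i$. Hence $n_1$ is an eigenvector of the flat sweep, with eigenvalue

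$$\cos^l\Big(\frac\theta l\Big)\cos^{k-l}\Big(\frac\theta{k-l}\Big)\ge1-\frac{\theta^2}l\ge1-\frac3{km^2}.$$

If $k=1$, append the column $Bn_1-(n_1^TBn_1)n_1$. (If this vector is zero, use any nonzero vector orthogonal to $n_1$.) The extra update maps $Bn_1$ to $(n_1^TBn_1)n_1$. So $n_1$ is again an eigenvector, with eigenvalue

$$n_1^TBn_1=1-\sin^2\theta\;s^T(I-A)s\ge1-2/m^2 .$$

In both cases (1) gives $t_F\ge km^2/6$. Theorem 1 then gives $t_C^2\ge m^2/24$. □

The same design settles the corresponding question for blocking. Grouping coordinates cannot increase the one-step operator norm (Liu, Wong and Kong, 1994), but it can worsen the rate (Roberts and Sahu, 1997).

Suppose that a single-site sweep with decorrelation time $t$ is split into two consecutive groups, and each group is updated as a block. This is equivalent to inserting the two block projections into the sweep. By the proof of Theorem 1, the blocked sampler has decorrelation time at most $2t(2t+1)$, for any proper target. For the constrained design above, $t\le Cm$, whereas the blocked sweep has the eigenvalue $\cos^2\theta$ and so needs at least $m^2/2$ sweeps. Thus two-block grouping can also square the decorrelation time, and this order is the worst possible.

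### 5.2 An Example

Table 1 evaluates the bounds of Theorem 2 for three sizes of the factorial model (5).

| $m$ | $\rho_C$ | $\rho_F$ at least | $t_C$ at most | $t_F$ at least |
|---|---|---|---|---|
| 50 | 0.5 | 0.9928 | 51 | 97 |
| 100 | 0.5 | 0.9982 | 101 | 385 |
| 1000 | 0.5 | 0.999982 | 1001 | 38462 |

Table 1: Bounds for model (5) under the constraint $\gamma=0$ and under a flat prior.

The deterioration is also visible with proper posteriors. Give $\gamma$ a $N(0,\tau^2)$ prior and leave the other coefficients flat. Under the posterior, $\eta$ has law $\nu$ and is independent of $\gamma$. Hence $\Sigma=\operatorname{cov}(\beta,\eta)$ does not depend on $\tau$, and its row for $\gamma$ is zero.

The stationary lag $N$ covariance of $\eta$ is $XW_\tau^N\Sigma$, where $W_\tau$ is the sweep matrix for the coefficients. As $\tau\to0$, the update of $\gamma$ tends to the map that sets it to zero. As $\tau\to\infty$, it tends to the flat update. The autocorrelations at each fixed lag therefore move continuously from their constrained values to their flat values.

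Take $m=100$ and the estimable function given by a left eigenvector for the eigenvalue $\lambda$ of Section 4.1. Its autocorrelation at lag 101 has a limit of at most $0.5$ as $\tau\to0$, and of at least $0.9982^{101}>0.8$ as $\tau\to\infty$. Here a vague prior mixes worse than a tight one.

## 6 Summary

For single-site sweeps in a fixed order with a proper embedded posterior, replacing $k$ zero constraints by a flat prior turns a decorrelation time $t$ into at most $4kt^2$. Gaussian linear models attain this order for every $k$. Squaring already occurs with one redundant coefficient in a balanced factorial, and with the usual corner constraints in an unbalanced additive ANOVA model. The advantage of flat priors found by Gelfand and Sahu thus extends to general designs only in this quadratic form.

Our lower bounds concern particular Gaussian designs and update orders, and do not say that slowdown is typical. The comparison of rates in (4) is shown to be sharp only when $k=1$ and $\rho_C=1/2$. Its best form for larger $k$ remains open.
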